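# Learning MmWave Codebooks and Beam Sweeps in Arbitrarily Varying Channels: Optimal Throughput Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A millimeter-wave (mmWave) link pays for every beam it measures with time that could have carried data. We determine how much throughput an efficient, model-free learner can guarantee when it must decide which beams to measure, in what order, and when to stop. The rates of the $N$ available beams may be arbitrarily correlated and may vary arbitrarily in time.

With linear training overhead, the optimal guarantee is a fraction $1/e$ of the throughput of the best ordered sweep with the best stopping rule. Against the best codebook the optimal fraction is $1-1/e$. On single-rate channels it is $0.6647\ldots$, against the best of all adaptive protocols. One algorithm approaches all three fractions on every time interval, with an additive loss of $\tilde O(N)$ that does not depend on the horizon. Improving any of the fractions is NP-hard, even for a known channel distribution and fully adaptive training. An additive loss of $\Omega(N)$ is unavoidable for large dictionaries. We obtain the optimal fractions for every continuous overhead function.

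**KEYWORDS:** millimeter-wave, codebook design, beam training, online learning, hardness of approximation

## 1 INTRODUCTION

When the channel changes from slot to slot, a directional link must search for a beam in every slot. A longer search finds a better beam but leaves less time to use it. Zhang, Basu, Shakkottai and Heath [1] showed that this trade-off can be learned without a channel model. They treat each of a few prescribed codebooks as a bandit arm and prove logarithmic regret for Thompson Sampling.

Their work leaves the construction of the codebooks aside. It notes that data-driven constructions ignore the overhead and lack guarantees. It also suggests that other procedures, such as sweeps that end once a good beam is found, could serve as further arms. The underlying question is how well the training procedure itself can be learned. One arm per procedure cannot answer it, since there are exponentially many codebooks and still more orders and stopping rules.

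We answer this question for polynomial-time learners. **Our contributions are as follows.**

(1) **Algorithm Design:** We give a learner that chooses the content, order and length of the sweep. It needs only logarithmically many best-beam reports in a slot. Its additive loss is nearly linear in the number of beams and only logarithmic in the length of the sweep (Theorem 3).

(2) **Matching Limits:** The fractions of the optimal throughput that it guarantees are the best possible in polynomial time, for every continuous overhead function (Theorem 4). Its additive loss is optimal up to logarithmic factors (Theorem 5). For the overhead of [1], we compute the fractions exactly (Theorem 6).

The $1/e$ result has an unexpected consequence. The guarantee is attained by a plain sweep that occupies about $41.8\%$ of the slot and never stops early, although the benchmark may stop with knowledge of the future. With many rate levels, no efficient use of early stopping or hierarchical search improves on it in the worst case.

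## 2 SYSTEM MODEL

The transmitter has a dictionary $[N]=\{1,\dots,N\}$ of beams of any shapes and widths. In slot $t$, beam $j$ supports the normalized rate $X_{t,j}\in[0,1]$. The sequence $X_1,X_2,\dots$ is arbitrary, but does not depend on the learner's actions or random choices. Random channels are covered by conditioning on the sequence. A channel is *single-rate* if all $X_{t,j}\in\{0,1\}$.

At most $B$ measurements fit in a slot, and each reveals the rate of one beam. After $i$ measurements the transmitter may stop and send data on the best measured beam. It then earns $C(i/B)$ times that beam's rate.

The known *effective coefficient* $C$ is continuous and nonincreasing, with $C(0)=1$ and $C(y)=0$ for $y\ge1$. The overhead in [1] is the linear case $C(y)=(1-y)^+$. Feedback time is not charged separately.

An *adaptive protocol* chooses each beam, and when to stop, from the rates already measured in the slot. A *learner* chooses a protocol in each slot from its past observations. Our lower bounds allow every such learner.

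## 3 PROBLEM STATEMENT

### 3.1 Throughput and benchmarks

For an interval $I$ of slots, let $\mathrm{Thr}(I)$ be the learner's expected total earnings. We use two benchmarks:

$$\mathrm{OPT}_{\rm cb}(I)=\max_{1\le |S|\le B}\ \sum_{t\in I}C(|S|/B)\max_{j\in S}X_{t,j},$$

$$\mathrm{OPT}_{\rm sw}(I)=\max_{\pi\in[N]^B}\ \sum_{t\in I}\max_{u\le B}C(u/B)X_{t,\pi(u)}.$$

The first is the best *codebook* that can be formed from the dictionary. The second is the best *ordered sweep*, stopped in each slot at the best moment in hindsight. It dominates every codebook, and every fixed order combined with any stopping rule.

**Remark 1.** On a single-rate channel, a deterministic adaptive protocol follows a fixed list until its first success. Hence $\mathrm{OPT}_{\rm sw}$ is then the throughput of the best adaptive protocol. With many rates, no efficient learner can guarantee any constant fraction of the best adaptive protocol unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Remark 8).

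### 3.2 Three ratios

For an integrable $w\ge0$ on $[0,1]$, define

$$G_w(y)=\sup\Big\{\int_0^1w(v)\big(1-e^{-\Lambda(v)}\big)\,dv:\ \Lambda\ge0,\ \int_0^1\Lambda\le y\Big\}.$$

Here $w$ describes where along its sweep the benchmark collects its rate. We will see that $G_w(y)$ is what an efficient sweep can be sure to collect in a fraction $y$ of the slot.

The function $G_w$ is concave and nondecreasing, with $G_w(0)=0$. For $\lambda>0$, the choice $\Lambda=\ln^+(w/\lambda)$ maximizes $w(1-e^{-\Lambda})-\lambda\Lambda$ pointwise. So, with $y_\lambda=\int\ln^+(w/\lambda)$,

$$G_w(y_\lambda)=\int(w-\lambda)^+,\qquad G_w(y)\le G_w(y_\lambda)+\lambda(y-y_\lambda).\tag{1}$$

Let $\mu$ be the probability measure on $[0,1]$ with $\mu([y,1])=C(y)$. Define

$$\kappa_{\rm cb}=\inf_{v>0}\frac{\sup_yC(y)(1-e^{-y/v})}{C(v)},\qquad
\kappa_{\rm sw}=\inf_w\frac{\sup_yC(y)G_w(y)}{\int wC},\qquad
\kappa_{\rm sr}=\inf_w\frac{\int G_w\,d\mu}{\int wC},$$

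where the infima range over choices with a positive denominator. Our results concern three cases.

| Case | Channels | OPT | $\kappa$ | Value for linear overhead |
|---|---|---|---|---|
| (a) | all | $\mathrm{OPT}_{\rm cb}$ | $\kappa_{\rm cb}$ | $1-1/e$ |
| (b) | all | $\mathrm{OPT}_{\rm sw}$ | $\kappa_{\rm sw}$ | $1/e$ |
| (c) | single-rate | $\mathrm{OPT}_{\rm sw}$ | $\kappa_{\rm sr}$ | $0.6647\ldots$ |

## 4 ALGORITHM AND THROUGHPUT GUARANTEES

### 4.1 Notations

Fix $\varepsilon\in(0,1/7)$. Let $\Delta_d$ be the set of probability vectors in $\mathbb R^d$ whose entries are all at least $\varepsilon/d$. For $x\in\Delta_d$ and $g\ge0$, put $\tilde x_j\propto x_je^{\varepsilon g_j/d}$ and

$$\mathrm{Update}(x,g)=\arg\min_{z\in\Delta_d}\mathrm{KL}(z\|\tilde x).$$

This is exponential weighting [2] followed by the projection of [3], which can be computed by sorting.

**Lemma 2.** *Let $x_{t+1}=\mathrm{Update}(x_t,g_t)$, where $0\le x_{t,j}g_{t,j}\le1$ for all $t,j$. For every interval $I$ and every $j$,*

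$$(1-\varepsilon)\sum_{t\in I}g_{t,j}\le\sum_{t\in I}\langle x_t,g_t\rangle+\frac d\varepsilon\ln\frac d\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/d$ and $z=(1-\varepsilon)e_j+\eta\mathbf 1\in\Delta_d$. We have $\eta g_{t,i}\le1$ and $x_{t,i}g_{t,i}^2\le g_{t,i}$. The Pythagorean inequality for KL projections and the bound $e^a\le1+a+a^2$ on $[0,1]$ give

$$\begin{aligned}
\mathrm{KL}(z\|x_t)-\mathrm{KL}(z\|x_{t+1})
&\ge\eta\langle z-x_t,g_t\rangle-\eta^2\sum_i g_{t,i}\\
&=\eta\big[(1-\varepsilon)g_{t,j}-\langle x_t,g_t\rangle\big].
\end{aligned}$$

Sum over $I$ and use $0\le\mathrm{KL}(z\|x_t)\le\ln(d/\varepsilon)$. ∎

### 4.2 Staged sweep learning

Divide the $B$ positions of a sweep into stages ending at

$$n_0=0,\qquad n_k=\min\big\{B,\ \max\{n_{k-1}+1,\lfloor(1+\varepsilon)n_{k-1}\rfloor\}\big\}.$$

There are $K=O(\varepsilon^{-1}\log B)$ stages. For $1\le k\le K$, *rule $k$* stops after stage $k$. *Rule $0$* stops after the first stage that finds a positive rate, or after stage $K$ if none does.

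**Algorithm 1: Staged Sweep Learning (SSL)**

Start with uniform $x_1,\dots,x_K\in\Delta_N$ and uniform $p\in\Delta_{K+1}$. In each slot:

1. Draw a list of $B$ beams independently, using $x_k$ at the positions of stage $k$. Let $Y_k$ be the largest rate among the first $n_k$ beams, with $Y_0=0$.
2. With probability $1-\varepsilon$, draw a rule from $p$. Measure the list until that rule stops, and transmit.
3. Otherwise this is a *training slot*. Measure the whole list, and obtain the best beam $W_k$ of each stage together with its rate. Then update as follows.
   - For each $k$, set $x_k\leftarrow\mathrm{Update}(x_k,g_k)$, where $g_{k,j}=(Y_k-Y_{k-1})\mathbf 1\{W_k=j\}/x_{k,j}$.
   - Set $p\leftarrow\mathrm{Update}(p,\rho)$, where $\rho_k$ is what rule $k$ would have earned.

**Theorem 3.** *Suppose $C(1/(\varepsilon B))\ge1-\varepsilon$, which for linear overhead means $B\ge\varepsilon^{-2}$. In each of the cases (a)–(c), for every channel sequence and every interval $I$, SSL satisfies*

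$$\mathrm{Thr}(I)\ge(1-7\varepsilon)\,\kappa\,\mathrm{OPT}(I)-\frac1{\varepsilon^2}\Big(KN\ln\frac N\varepsilon+(K+1)\ln\frac{K+1}\varepsilon\Big).$$

*Proof.* See Appendix A. ∎

Since the bound holds on every interval, SSL follows changes of scenario without restarts. Rule $0$ is needed only in case (c). Without it, all feedback can be sent after the sweep.

### 4.3 Optimality of the ratios

An *explicit channel* is a list of rational rate vectors with rational probabilities. The *value* of a protocol is its expected earnings on one draw from the list.

**Theorem 4.** *Fix $C$, one of the cases (a)–(c), and $\delta>0$. There is a constant $V>0$ for which it is NP-hard, given $B$ and an explicit channel, to distinguish the following situations.*

- *YES: a value of at least $V$ is attained, by a codebook in case (a), and by a fixed order with a causal stopping rule in cases (b) and (c).*
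- *NO: every adaptive protocol has value at most $(\kappa+\delta)V$.*

*In case (c) the channel is single-rate. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner guarantees*

$$\mathrm{Thr}([T])\ge(\kappa+2\delta)\,\mathrm{OPT}([T])-\mathrm{poly}(N,B)\,T^{1-\gamma}$$

*for a fixed $\gamma>0$ and all large $B$, even on i.i.d. channels.*

*Proof.* See Appendix B. ∎

The main difficulty is case (b), where stopping must help the benchmark and be useless to every efficient protocol. The proof stacks rare, high-rate paths so that stopping gains almost nothing unless the highest available rate is known. It then hides that rate in a key which can be read only by solving the hard instance.

### 4.4 Optimality of the additive loss

**Theorem 5.** *Fix $\alpha\in(0,1]$ and $v>0$ with $C(v)\ge1/2$. Put $c=\alpha/(4+8/v)$. Let $B\ge1/v$, $N\ge B/c$ and $T=\lfloor cN\rfloor$. For every learner, regardless of its running time, there is an i.i.d. single-rate channel with*

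$$\mathrm{Thr}([T])\le\alpha\,\mathbb E\,\mathrm{OPT}_{\rm cb}([T])-\alpha cN/8 .$$

*Proof.* Let $k=\lfloor vB\rfloor\ge vB/2$. Draw hidden beams $b_1,\dots,b_k$ independently and uniformly from $[N]$. Each slot has an independent uniform type $i\in[k]$, and only $b_i$ has rate $1$ in that slot. The codebook of hidden beams earns at least $T/2$.

Let $T_i$ be the number of slots of type $i$. Fix the types, the learner's randomness, and all hidden beams except $b_i$. Until $b_i$ is measured in a slot of type $i$, the run equals the run in which all those slots have zero rates. That run measures at most $BT_i$ beams in those slots. So the learner succeeds in some slot of type $i$ with probability at most $BT_i/N$.

Its expected earnings are therefore at most

$$\frac BN\sum_i\mathbb ET_i^2\le\frac BN\Big(T+\frac{T^2}k\Big)\le Tc\Big(1+\frac2v\Big)=\frac{\alpha T}4 .$$

Some fixed choice of hidden beams satisfies the same bound. Since $T\ge cN/2$, the claim follows. ∎

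## 5 EVALUATION FOR LINEAR OVERHEAD

### 5.1 The three constants

**Theorem 6.** *For $C(y)=(1-y)^+$,*

$$\kappa_{\rm cb}=1-\frac1e,\qquad\kappa_{\rm sw}=\frac1e,\qquad\kappa_{\rm sr}=4\cos^2\theta=0.6647\ldots,$$

*where $\theta\approx1.1509$ is the unique root in $(0,\pi/2)$ of*

$$4\cos^2\theta+2\cos\theta\;e^{-(\pi-\theta)\cot\theta}=1.\tag{2}$$

*Proof.* **(a)** Taking $y=v$ gives $\kappa_{\rm cb}\ge1-1/e$. For $v=1/e$, the tangent at $y=1/e$ gives $1-e^{-ey}\le1-2/e+y$. Hence $(1-y)(1-e^{-ey})\le(1-1/e)^2$, while $C(v)=1-1/e$.

**(b)** Put $c=1-1/e$, $d=1/(e-1)$ and $\Lambda^*(v)=-\ln(1-c(1-v))$. Then $cd=1/e$ and $\int\Lambda^*=1-d$. For every $w$,

$$C(1-d)\,G_w(1-d)\ge dc\int w(v)(1-v)\,dv.$$

Thus $\kappa_{\rm sw}\ge1/e$.

Conversely, take $w=e^{\Lambda^*}$. Then $\int(w-1)=d$ and $\int wC=\int(w-1)/c=d/c$. By (1) with $\lambda=1$, we have $G_w(y)\le2d-(1-y)$. Hence $(1-y)G_w(y)\le d^2$, and the ratio is at most $cd=1/e$.

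**(c)** The left side of (2) exceeds $1$ at $\pi/3$ and tends to $0$ at $\pi/2$, so a root $\theta$ exists. Put

$$\alpha=4\cos^2\theta,\quad\omega=\tfrac12\tan\theta,\quad L=\frac{\pi-\theta}\omega,\quad U(\ell)=\frac{e^{(\ell-L)/2}\sin\omega\ell}{\sin\theta}.$$

The derivative $U'(\ell)$ is a positive multiple of $\sin(\omega\ell+\theta)$. So $U$ increases from $0$ to $1$ on $[0,L]$, and $U'(L)=0$. Also $U=\alpha(U'-U'')$.

Let $Q(m)=\int_0^mU$. Then $Q(L)=\alpha(1+U'(0))$, which is the left side of (2), so $Q(L)=1$. For $y=Q(m)$ and $v=U(\ell)$, define $\Lambda_y(v)=(m-\ell)^+$. Integration by parts gives $\int_0^1\Lambda_y=y$. Moreover,

$$\int_0^1\big(1-e^{-\Lambda_y(v)}\big)\,dy=\int_\ell^L(1-e^{\ell-m})U(m)\,dm=:H(\ell).$$

We have $H''-H'=U$ and $H(L)=H'(L)=0$. The function $\alpha(1-U)$ satisfies the same conditions, so $H(\ell)=\alpha(1-v)$. Therefore $\int_0^1G_w\ge\alpha\int wC$ for every $w$.

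For $w(U(\ell))=e^{-\ell}$ we have $\Lambda_y=\ln^+(w/e^{-m})$, which attains $G_w(y)$ by (1). Equality then holds, and $\kappa_{\rm sr}=\alpha$. Since this applies to any root of (2), the root is unique. ∎

### 5.2 Discussion

Part (b) uses only the sweep length $1-d=(e-2)/(e-1)\approx0.418$. For the $1/e$ guarantee, only the beams have to be learned.

These are worst-case guarantees, and we report no experiments. The hard channels in cases (a) and (b) use rate tables whose size and range grow as $\delta\to0$. A particular fixed table may permit a larger ratio, as case (c) shows for the smallest one.

## 6 RELATED WORK

**(1) Codebook selection and probing:** The guarantees of [1] involve no approximation factor, but concern a prescribed list of codebooks on i.i.d. channels. The recent work [4] calibrates a beam subset from offline exhaustive measurements to meet a gain requirement. Chaporkar and Proutiere [5] study probing with linear overhead for independent channels with known distributions.

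**(2) Online coverage:** The factor $1-1/e$ for sets of a fixed size is classical [6, 7], so achieving the ratio in case (a) is not new in itself. Simchowitz et al. [8] show that identifying the best set of dependent arms can take exponentially many samples.

SSL builds on ranked bandits [9] and the online greedy method [10], which use one learner per position. For $B$ positions, the bound in [9] is $\tilde O(B\sqrt{NT})$. Pasteris et al. [11] draw all positions from one distribution and obtain $\tilde O(\sqrt{BNT})$ from the reward alone. These bounds become sublinear after roughly $B^2N$ and $BN$ slots. SSL needs $\tilde O(N)$ slots for fixed $\varepsilon$, at the price of an $\varepsilon$ loss and best-beam reports.

**(3) Ordering and stopping under correlation:** Asadpour et al. [12] give a $1-1/e$ approximation for general sequential submodular objectives, which include the offline version of case (c). We determine the optimal ratio of that case for each overhead function.

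For additive *cost minimization*, the optimal ratio is $4$ for min-sum set cover [13]. The same ratio is optimal for the correlated Pandora's problem of Chawla et al. [14], by Bansal, Huang and Zhu [15]. Case (b) is the counterpart for throughput maximization, and we know of no earlier tight result for it.

**(4) Ingredients of the reduction:** Weighted disjoint copies of a coverage instance come from [13]. Geometrically rarer and larger rewards are familiar from prophet inequalities for dependent variables [16], and the key uses ordinary additive secret sharing. We combine these to bound all adaptive protocols at once.

## 7 CONCLUSIONS

We have determined the throughput fractions that efficient, model-free beam training can guarantee against the best codebook and the best ordered sweep. One learner approaches all of them with a nearly optimal additive loss. The exact ratio for a given multi-level rate table remains open, as does the best dependence on $\varepsilon$.

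## APPENDIX A: PROOF OF THEOREM 3

Fix the interval $I$. The list of beams is drawn in every slot, so $Y_{t,k}$ is defined even when the list is not fully measured. Let $Y^-_{t,k}$ be the largest rate among its first $n_k-1$ beams, with an empty maximum equal to $0$. Put

$$a_k=\sum_{t\in I}\mathbb EY_{t,k},\qquad a_k^-=\sum_{t\in I}\mathbb EY^-_{t,k},\qquad m_k(j)=\sum_{t\in I}\mathbb E(X_{t,j}-Y^-_{t,k})^+ .$$

Also put $s_k=(1-\varepsilon)n_k$ and $E=\varepsilon^{-2}N\ln(N/\varepsilon)$.

**Step 1: Each stage competes with every beam.** Consider one slot and a position $i$ of stage $k$. Let $J_i$ be its beam, and let $Y^{(i)}$ be the largest rate at the other positions up to $n_k$. Then

$$x_{k,j}\,g_{k,j}\ge\sum_{i=n_{k-1}+1}^{n_k}\mathbf 1\{J_i=j\}\,(X_j-Y^{(i)})^+ .$$

Indeed, a positive term requires $i$ to be the unique maximizer, so there is at most one. In that event $W_k=j$ and $Y_k-Y_{k-1}\ge X_j-Y^{(i)}$.

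Given the past, $J_i$ is independent of $Y^{(i)}$, and $Y^{(i)}$ has the law of $Y_k^-$. Hence

$$\mathbb Eg_{k,j}\ge(n_k-n_{k-1})\,\mathbb E(X_j-Y_k^-)^+.$$

Also $\langle x_k,g_k\rangle=Y_k-Y_{k-1}\le1$. Apply Lemma 2 to the training slots in $I$. The training coin is independent of the past and of the list. Taking expectations and dividing by $\varepsilon$ therefore gives

$$a_k-a_{k-1}+E\ge(s_k-s_{k-1})\max_jm_k(j).\tag{3}$$

**Step 2: Some beam has a large marginal gain.** Take any order $\pi$, and assign each slot $t\in I$ to a position $u(t)$. Put

$$w_u=\sum_{t:u(t)=u}X_{t,\pi(u)},\qquad w(v)=Bw_{\lceil vB\rceil},\qquad G(s)=G_w(s/B).$$

We may assume that some $w_u$ is positive. For $s\ge0$, choose $\lambda\in(0,\max_uw_u]$ with $\sum_u\ln^+(w_u/\lambda)=s$. By (1),

$$G(s)=\sum_u(w_u-\lambda)^+,\qquad G(s')\le G(s)+\lambda(s'-s).\tag{4}$$

The set $A=\{u:w_u\ge\lambda\}$ is nonempty. Keeping in $m_k(\pi(u))$ only the slots assigned to $u$ gives

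$$\sum_{u\in A}m_k(\pi(u))\ge\sum_{u\in A}w_u-a_k^-=\lambda|A|+G(s)-a_k^- .$$

Consequently,

$$\max_jm_k(j)\ge\lambda-(a_k^--G(s))^+.\tag{5}$$

**Step 3: The sweep follows the curve $G$.** Put $b_k=a_k+kE$. We show by induction that

$$b_k\ge G(s_k)/(1+\varepsilon).\tag{6}$$

This holds for $k=0$. For $k\ge1$, use (3)–(5) with $s=s_{k-1}$. There are three possibilities.

- If $a_k^-\le G(s_{k-1})$, then $b_k-b_{k-1}\ge\lambda(s_k-s_{k-1})\ge G(s_k)-G(s_{k-1})$. The induction hypothesis gives (6).
- If $a_k^->G(s_{k-1})$ and the stage has at least two positions, then $s_k\le(1+\varepsilon)s_{k-1}$. By concavity, $b_k\ge a_k^->G(s_{k-1})\ge G(s_k)/(1+\varepsilon)$.
- If $a_k^->G(s_{k-1})$ and the stage has one position, then $a_k^-=a_{k-1}$. Hence $b_k\ge a_{k-1}+(1-\varepsilon)\lambda-(a_{k-1}-G(s_{k-1}))\ge G(s_k)$.

Let $y_0=1/(\varepsilon B)$, and let $k(y)$ be the largest $k$ with $n_k\le yB$. For $y\in[y_0,1]$,

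$$n_{k(y)}\ge\frac{\lfloor yB\rfloor}{1+\varepsilon}\ge\frac{1-\varepsilon}{1+\varepsilon}\,yB.$$

So (6) and concavity give

$$a_{k(y)}\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2G_w(y)-KE\ge(1-4\varepsilon)G_w(y)-KE.\tag{7}$$

**Step 4: Some rule is good.** Let $R_k=\sum_{t\in I}\mathbb E\rho_{t,k}$. For $y\ge y_0$ we have $R_{k(y)}\ge C(y)a_{k(y)}$. For $y<y_0$ we have $C(y_0)G_w(y_0)\ge(1-\varepsilon)C(y)G_w(y)$. Thus (7) gives

$$\max_{k\ge1}R_k\ge(1-5\varepsilon)\sup_yC(y)G_w(y)-KE.\tag{8}$$

On a single-rate channel, $R_0=\int a_{k(y)}\,d\mu(y)$. Since $G_w$ is nondecreasing, the range $[y_0,1]$ carries at least a fraction $C(y_0)\ge1-\varepsilon$ of $\int G_w\,d\mu$. Therefore

$$R_0\ge(1-5\varepsilon)\int G_w\,d\mu-KE.\tag{9}$$

In case (a), let $\pi$ begin with an optimal codebook $S$, and assign each slot to its best beam in $S$. With $v=|S|/B$, we have $\mathrm{OPT}_{\rm cb}=C(v)\int w$ and $G_w(y)\ge(1-e^{-y/v})\int w$.

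In cases (b) and (c), take an optimal order and its optimal stopping positions. Then $\mathrm{OPT}_{\rm sw}=\sum_uw_uC(u/B)\le\int wC$.

In every case, (8) or (9) and the definition of $\kappa$ yield

$$\max_kR_k\ge(1-5\varepsilon)\,\kappa\,\mathrm{OPT}(I)-KE.$$

**Step 5: SSL learns that rule.** Lemma 2, applied to $p$ on the training slots, gives

$$\sum_{t\in I}\mathbb E\langle p_t,\rho_t\rangle\ge(1-\varepsilon)\max_kR_k-\frac{K+1}{\varepsilon^2}\ln\frac{K+1}\varepsilon .$$

Finally, $\mathrm{Thr}(I)$ is $1-\varepsilon$ times the left side. ∎

## APPENDIX B: PROOF OF THEOREM 4

We use Feige's coverage theorem [7], in the form given by Feige, Lovász and Tetali [13].

**Theorem 7 ([7, 13]).** *For all $c_0,\eta>0$, it is NP-hard, given a set system and an integer $k$, to distinguish the following situations.*

- *YES: some $k$ sets cover the universe.*
- *NO: for every $x\le c_0k$, any $x$ sets cover at most a fraction $1-(1-1/k)^x+\eta$ of it.*

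Bounded $k$ can be handled by enumeration, so we may assume that $k$ exceeds any given constant. Taking $c_0\ge\ln(1/\eta)$ and rescaling $\eta$, we may write the NO condition as follows:

$$\text{for every } s\ge0,\text{ any }sk\text{ sets cover at most a fraction }1-e^{-s}+\eta.\tag{10}$$

Randomized protocols are mixtures of deterministic ones, so it suffices to bound the latter.

### B.1 Targets

In case (a), choose a rational $v$ whose ratio is below $\kappa+\delta/2$. Let $w$ be the uniform density on $[0,v]$, so that $G_w(y)=1-e^{-y/v}$.

In the other cases, choose a probability density $w$ whose ratio is below $\kappa+\delta/2$. Since $|G_w-G_{w'}|\le\|w-w'\|_1$, we may take $w$ to be a step function with rational heights and breakpoints.

Take $n$ disjoint copies of the set system, with $vn$ an integer in case (a). The beams are the sets of all copies, and $B=nk$. Let $\omega_u=\int_{(u-1)/n}^{u/n}w$. A *target* is a uniform element of copy $u$, where $u$ has probability $\omega_u$. A beam *hits* a target if it contains it.

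In the YES case, list the $k$-set covers of the copies in order. This *cover order* hits any target in copy $u$ within $uk$ measurements.

In the NO case, suppose $S$ has $s_uk$ beams in copy $u$. The function equal to $s_u$ on $((u-1)/n,u/n]$ has integral $|S|/B$. Thus (10) gives

$$\Pr(S\text{ hits the target})\le G_w(|S|/B)+\eta.\tag{11}$$

**Case (c).** Draw one target, and give rate $1$ to the beams that hit it and rate $0$ to the rest. In the YES case, the cover order earns at least $V=\sum_u\omega_uC(u/n)$, which tends to $\int wC$ as $n\to\infty$.

In the NO case, a protocol follows a fixed list until its first success, at position $\tau$ (infinite if there is none). By (11), its value is at most

$$\mathbb EC(\tau/B)=\int\Pr(\tau\le yB)\,d\mu(y)\le\int G_w\,d\mu+\eta.$$

Taking $n$ large and $\eta$ small proves this case.

### B.2 Layers that neutralize adaptivity

Fix an integer $M\ge2$, and put $r_l=M^{l-M}$ for $l\in[M]$. Draw a *height* $h\in[M]$ with $\Pr(h=l)=q/r_l$, where $q>0$ is the normalizing constant. Independently, draw i.i.d. targets $z_1,\dots,z_M$. Set

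$$X_j=\max\{r_l:\ l\le h,\ j\text{ hits }z_l\},$$

with an empty maximum equal to $0$. Write $\Gamma=\sup_yC(y)G_w(y)$. We claim that, in the NO case, every adaptive protocol has value at most

$$qM\,(\Gamma+\eta+2/M).\tag{12}$$

Fix the targets, and run the protocol at each height $l=0,1,\dots,M$, where height $0$ gives zero rates. Let $S_l$ be the measured set and $c_l$ the effective coefficient at stopping. Let $H_l$ indicate that $S_{l-1}$ hits $z_l$.

If $H_l=0$, the runs at heights $l-1$ and $l$ coincide. In that event $c_l=c_{l-1}$, and the best measured rate is at most $r_l/M$. So the earnings at height $l$ are always at most $r_l(c_lH_l+1/M)$.

Since $c_l$ changes only when $H_l=1$,

$$\sum_{l=1}^Mc_lH_l=\sum_{l=1}^Mc_{l-1}H_l+c_M-c_0\le\sum_{l=1}^Mc_{l-1}H_l+1 .$$

The pair $(S_{l-1},c_{l-1})$ is independent of $z_l$, and $c_{l-1}\le C(|S_{l-1}|/B)$. Hence (11) gives $\mathbb E[c_{l-1}H_l]\le\Gamma+\eta$. Weighting height $l$ by $q/r_l$ proves (12).

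**Case (a).** In the YES case, the covers of the first $vn$ copies form a codebook of size $vB$ that hits every target. Its value is $V=C(v)\,\mathbb Er_h=qMC(v)$. Comparing with (12), for large $M$ and small $\eta$, proves this case.

### B.3 A key that reveals the height

In case (b), the benchmark needs to know $h$ in order to stop. Add one more copy of the set system, the *key copy*, while keeping $B=nk$.

Draw $m$ i.i.d. uniform elements $f_1,\dots,f_m$ of this copy, independently of everything else. Draw *shares* $\sigma_1,\dots,\sigma_m\in\mathbb Z_M$ uniformly subject to $\sum_i\sigma_i\equiv h$. The rate of key beam $j$ is a fixed injective encoding, by rationals in $[0,q]$, of the list

$$\{(i,\sigma_i):\ j\text{ contains }f_i\}.$$

There are at most $(M+1)^m$ such lists. Transmitting on key beams adds at most $q$ to the value of any protocol.

**YES case.** First measure the $k$-set cover of the key copy. This reveals every share, and hence $h$. Then follow the cover order, stopping at the first beam of rate $r_h$ or at the end of the slot. The order is fixed and the stopping rule is causal. Its value is at least

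$$V=qM\sum_u\omega_u\,C\big((u+1)/n\big),$$

and the sum tends to $\int wC$ as $n\to\infty$.

**NO case.** Put $\beta=e^{-n}/2$, and require $\eta\le\beta$. By (10), any $B$ beams leave at least a fraction $\beta$ of the key copy uncovered.

Condition on the height, the targets and the shares. After $i$ measurements, let $\phi_i\ge\beta$ be the uncovered fraction of the key copy. Let $Z_i$ count the uncovered elements among $f_1,\dots,f_m$. Given the history, these elements are independent and uniform on the uncovered part, and $\phi_{i+1}$ is determined. Thus $Z_{i+1}$ is conditionally $\mathrm{Bin}(Z_i,\phi_{i+1}/\phi_i)$.

It follows that $(1-\beta/\phi_i)^{Z_i}$ is a nonnegative martingale, with the convention $0^0=1$. It starts at $(1-\beta)^m$ and equals $1$ once all shares are revealed. Hence

$$\Pr(\text{all shares are revealed}\mid h)\le(1-\beta)^m.\tag{13}$$

Now consider the *ideal* channel, in which the shares are i.i.d. uniform and independent of $h$. There the key copy supplies only independent randomness. So (12) bounds the earnings from non-key beams.

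In the real channel, any $m-1$ shares are also i.i.d. uniform given $h$. Given the height, the targets and the $f_i$, every run that misses a share therefore has the same probability in both channels. By (13), the remaining runs earn at most $(1-\beta)^m\,\mathbb Er_h$ from non-key beams. Every protocol thus has value at most

$$qM\big(\Gamma+\eta+3/M+(1-\beta)^m\big).$$

Choose $n$ large, then $\eta$ small and $M,m$ large. This bound is then at most $(\kappa+\delta)V$, which proves case (b).

In every case, $n$, $M$ and $m$ are constants. The channel has polynomially many states and can be listed in polynomial time.

### B.4 Consequence for learners

Simulate the proposed learner on i.i.d. draws from the constructed channel. In the NO case, it uses an adaptive protocol in each slot, so its mean throughput per slot is at most $(\kappa+\delta)V$.

In the YES case, $\mathbb E\,\mathrm{OPT}([T])\ge TV$. For a polynomially large $T$, its mean throughput per slot is at least $(\kappa+3\delta/2)V$. Repeated simulation detects this constant gap, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

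**Remark 8.** The key also proves the last claim of Remark 1. Keep $B=nk$, but replace the layers by $D$ copies, with a single rate-$1$ target in a uniformly chosen copy. Let the shares lie in $\mathbb Z_D$ and sum to the index of that copy. Take all key rates at most $\eta$.

In the YES case, an adaptive protocol reads the key, covers the indicated copy, and earns $C(2/n)$. In the NO case, (10) bounds the probability of hitting the target in the ideal channel by $n/D+\eta$. So every protocol earns at most $n/D+2\eta+(1-\beta)^m$ in the real channel. For fixed large $n$, the ratio of these two values can be made arbitrarily small.
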